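# THE DEGREE AT WHICH POLYNOMIAL ESTIMATORS MATCH ALL OTHERS IN BOUNDED NONLINEAR REGRESSION WITH NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of using only polynomials of the observations as estimators is determined for regression models with independent normal errors of known variance $\sigma^2$ whose mean vector lies in a ball of radius $\sigma\sqrt\lambda$, $\lambda\ge1$. No smoothness or identifiability is assumed. A weighted Hermite expansion converts any estimator into a polynomial whose mean square error is at most $1+\epsilon$ times as large, at every parameter value and for every parametric function. For $\epsilon\le1$, the least degree at which this is possible in all such models is asymptotic to $(\lambda/\pi^2)\log^2(\lambda/\epsilon)$ as $\lambda/\epsilon\to\infty$. The sample size and the number of parameters enter only through $\lambda$. The same law governs the worst case efficiency of the best polynomial relative to the Bayes rule. If the covariance matrix of the $n$ errors is unknown, with eigenvalues in a known interval $[\sigma^2,\kappa^2\sigma^2]$, the upper bound persists up to a constant depending on $\kappa$, with $\lambda$ replaced by $\lambda+n+\log(1/\epsilon)$.

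**Key Words:** Nonlinear regression; Explicit estimators; Complete class; Bayes estimator; Hermite series; Laguerre polynomials.

## 1. Introduction

Gallant (1978) proposed that the implicitly defined estimators of nonlinear regression be replaced by polynomials in the observations, which need no iteration and have exactly computable moments. He showed that the polynomial of least average mean square error converges to the Bayes rule as its degree increases, provided the predictive distribution has a moment generating function.

This leaves the central question open. How much is lost by using a polynomial of a given degree? The convergence theorem gives no rate and concerns only one competitor. Moreover, its guarantee on mean square error is an average over a prior, and Gallant regarded the need for a prior as the chief obstacle to his method.

The question is answered here for normal errors and a bounded mean vector. When the variance is known, every estimator has a polynomial substitute whose mean square error is nearly as small at every parameter value. The substitute is given by a formula that involves no prior, and the degree required in the worst case is found together with its leading constant. Polynomials of that degree therefore form a complete class up to a factor $1+\epsilon$.

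The closest earlier results concern Bayes rules and measure the error additively.

- Alghamdi and Calmon (2021) treat a single observation and a compactly supported, symmetric, unimodal prior. They show that the approximation error for the posterior mean decays faster than any power of the degree.
- Gatmiry, Kelner and Lee (2024) approximate the posterior mean in any dimension by piecewise polynomials. In the present notation their degree grows like $\lambda^3$ times logarithmic factors.
- Gallant's minimum is the "low-degree MMSE" that Schramm and Wein (2022) use to study computational complexity. Fu, Jones, Sohn and Wein (2026, Theorem E.1) show that it comes within an additive $\epsilon$ of the Bayes risk at degree $O_\epsilon(\lambda)$. Their result is asymptotic. It is for the spiked Wigner model with a bounded prior and excludes countably many signal strengths. They compare the model with one having a weaker signal, and inequality (4) below is a comparison of that kind.

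To the author's knowledge, neither a relative bound for arbitrary estimators nor a matching lower bound on the degree has been available.

Section 2 describes the model and Section 3 the estimator. The Bayesian consequences are drawn in Section 4. The example of Section 5 shows that the degree cannot be lowered, and Section 6 removes the assumption of known variance. Formal statements and proofs are in the Appendix.

## 2. The Model and the Criterion

The observations form an $n$-vector
$$y=f(\theta)+e,\qquad e\sim N(0,\sigma^2I),\qquad \theta\in\Theta .$$
The set $\Theta$ and the response function $f$ are arbitrary, and $\sigma$ is known until Section 6. It is assumed that, for a known vector $f_0$ and a known $\lambda\ge1$,
$$|f(\theta)-f_0|^2\le\lambda\sigma^2\quad\text{for all }\theta\in\Theta . \tag{1}$$
Thus $\lambda$ bounds the noncentrality parameter. If the individual responses are uniformly bounded and $\sigma$ is fixed, one may take $\lambda$ proportional to $n$.

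The standardized vector $z=(y-f_0)/\sigma$ is distributed as $N(\mu,I)$, where $\mu=[f(\theta)-f_0]/\sigma$ and $|\mu|^2\le\lambda$. A polynomial in $z$ is a polynomial in $y$ of the same degree.

An estimator of a parametric function $g(\theta)$ is a measurable function $\delta(z)$ whose mean square error
$$\mathrm{MSE}(\delta;\theta,\sigma)=\mathcal E_{\theta,\sigma}[\delta-g(\theta)]^2$$
is finite for at least one $\theta$. Given a prior $\rho$ under which $f$ is measurable and $g$ is square integrable, $\mathrm{AMSE}(\delta)$ denotes the average of this quantity.

## 3. A Polynomial Substitute for an Arbitrary Estimator

Fix a degree $d\ge4\lambda$ and put
$$u=\pi\sqrt{d/\lambda},\qquad \eta=70\,u^{3/2}e^{-u},\qquad t=27\lambda\,u^{3/2}e^{-u},\qquad s=\frac{\pi}{2\sqrt\lambda}.$$
Let
$$F_j(v)=\sum_{m=0}^j\binom jm\frac{v^m}{m!},$$
which is the Laguerre polynomial of degree $j$ evaluated at $-v$. Let $\varphi$ be the $N(0,I)$ density and let $H_\alpha$ be the Hermite polynomials, orthonormal with respect to $\varphi$. The substitute for $\delta$ is
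$$T\delta(z)=\sum_{|\alpha|\le d}w_{|\alpha|}\,c_\alpha H_\alpha(z),\qquad c_\alpha=\int\delta H_\alpha\varphi\,dz,\qquad w_j=\exp\{-t[F_j(s^2)-1]\}. \tag{2}$$
The weights depend only on $d$ and $\lambda$.

Theorem 1 of the Appendix states that, for every $\delta$, $g$ and $\theta$,
$$\mathrm{MSE}(T\delta;\theta,\sigma)\le e^{\lambda\eta}\,\mathrm{MSE}(\delta;\theta,\sigma). \tag{3}$$
The bound is relative, so it remains informative where $\delta$ is extremely accurate. It applies, for instance, to a discontinuous least squares estimator, and it shows that the minimax risk over polynomials of degree $d$ is within the factor $e^{\lambda\eta}$ of the unrestricted minimax risk. Corollary 1 adds that $T\delta$ has nearly the same expectation as $\delta$ when $\lambda\eta$ is small.

The cost can also be expressed in observations. Theorem 1 states further that for every estimator $\delta$ in the model with standard deviation $e^\eta\sigma$ there is a polynomial $P$ of degree at most $d$ with
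$$\mathrm{MSE}(P;\theta,\sigma)\le e^{\eta}\,\mathrm{MSE}(\delta;\theta,e^{\eta}\sigma)\quad\text{for all }g,\theta. \tag{4}$$
In a replicated design this increase in variance corresponds to discarding a fraction $1-e^{-2\eta}$ of the replicates. The number $\eta$ depends only on $d/\lambda$. For example, $d\ge25\lambda$ gives $\eta<0.0007$.

Damping a Hermite series before truncating it is an old device, and geometric weights correspond to adding noise to the data. The difficulty here is that the series is orthogonal only at $\mu=0$, whereas the risk must be controlled throughout the ball. The weights in (2) eventually fall doubly exponentially in $\sqrt j$, and yet they scarcely increase the risk at any $\mu$. The reason is a positivity property of Laguerre multipliers, proved in Lemma 2.

## 4. Consequences for the Bayes Rule

Let $\tilde g$ be the Bayes rule for a prior $\rho$. Let $\hat g_d$ be Gallant's estimator, the polynomial of degree at most $d$ with least average mean square error. For $d\ge4\lambda$, Corollary 1 states that
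$$\mathrm{AMSE}(\hat g_d)\le e^{\lambda\eta}\mathrm{AMSE}(\tilde g),\qquad \mathcal E(\hat g_d-\tilde g)^2\le(e^{\lambda\eta}-1)\,\mathrm{AMSE}(\tilde g), \tag{5}$$
where the expectation is under the predictive distribution. For fixed $\lambda$ the mean square distance from the Bayes rule is therefore at most $\exp\{-[\pi+o(1)]\sqrt{d/\lambda}\}$ times the Bayes risk. This holds uniformly over sample sizes, priors and parametric functions.

In the spiked Wigner model of order $N$ with a bounded prior, $\lambda=O(N)$. By (5), degree $O(N\log^2N)$ attains the Bayes risk to within a factor $1+o(1)$ at every signal strength, including those at which a phase transition occurs. By (4), degree $O(N\log^2(1/\epsilon))$ attains, up to a factor $1+\epsilon$, the Bayes risk for a signal weaker by a small fraction $\epsilon$.

## 5. Example

Take two parameter points with $|f(\theta_+)-f(\theta_-)|=2\sigma\sqrt\lambda$ and $g(\theta_+)\ne g(\theta_-)$, and give them equal prior probability. After a change of coordinates the Bayes rule is $\tanh(\sqrt\lambda\,z_1)$. Theorem 2 states that every polynomial $P$ of degree at most $d$ satisfies
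$$\mathrm{AMSE}(P)\ge e^{\lambda\eta_*}\mathrm{AMSE}(\tilde g),\qquad \eta_*=\exp\{-u-3\sqrt{u/\lambda}-17\}. \tag{6}$$
Both $\eta$ and $\eta_*$ equal $\exp\{-u+O(\sqrt u)\}$ as $u\to\infty$, uniformly in $\lambda\ge1$. Thus the exponent in (3) and (5) is exact. Theorem 2 shows the same for (4).

Let $D(\lambda,\epsilon)$ be the least $d$ with the following property: in every model satisfying (1), for every $g$ and $\delta$, some polynomial of degree at most $d$ has mean square error at most $(1+\epsilon)\mathrm{MSE}(\delta;\theta,\sigma)$ at every $\theta$. Corollary 2 states that, uniformly over $\lambda\ge1$ and $0<\epsilon\le1$,
$$D(\lambda,\epsilon)=[1+o(1)]\,\frac{\lambda}{\pi^2}\log^2\frac\lambda\epsilon\qquad\text{as }\lambda/\epsilon\to\infty. \tag{7}$$

The dependence on $\epsilon$ is what the poles of $\tanh$ suggest, by Hille's (1940) theory of Hermite series in a strip. The factor $\log^2\lambda$, which is needed even for $\epsilon=1$, comes from the joint effect of many poles. It is akin to the logarithmic loss in approximation with the weight $e^{-|x|}$ (see Lubinsky 2007).

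Every model contains an example nearly as hard. Suppose $\lambda\ge2$ is the smallest value for which (1) holds with some $f_0$. By Jung's (1901) theorem, a set in $R^n$ whose smallest enclosing ball has radius $R>0$ has diameter greater than $\sqrt2R$. The model therefore contains a pair of points to which (6) applies with some $\lambda'\in[\lambda/2,\lambda]$. For any $g$ that distinguishes this pair, the degree needed to match all estimators in that particular model is at least $\frac12-o(1)$ times (7).

## 6. Unknown Variance

Let the errors now be $N(0,\sigma^2V)$. Here $\sigma$ and $\kappa\ge1$ are known, but $V$ is an unknown matrix with eigenvalues in $[1,\kappa^2]$. This allows an unknown common variance in a known interval, as well as heteroscedasticity and autocorrelation of unknown form. The parametric function may depend on $V$ as well as on $\theta$.

Assume (1), let $0<\epsilon\le1$, and put $\Lambda=\lambda+n+\log(1/\epsilon)$. Theorem 3 gives a linear map $S$ that takes any estimator $\delta$ to a polynomial of degree at most
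$$C(\kappa)\,\Lambda\log^2(\Lambda/\epsilon)$$
whose mean square error is at most $1+\epsilon$ times that of $\delta$, for every $g$, $\theta$ and $V$. It has the form $S\delta=\chi T\delta+(1-\chi)c_0$, where $\chi$ is an explicit polynomial in $|z|^2$.

Since $V=I$ is permitted, (7) shows that this order is the best possible as $\lambda\to\infty$ with $n+\log(1/\epsilon)=O(\lambda)$. In particular, for bounded responses and fixed $\sigma$, $\kappa$ and $\epsilon$, the worst case degree has exact order $n\log^2n$, whether or not the variance is known.

## 7. Discussion

Under the stated assumptions, Gallant's proposal succeeds in a strong sense. Whatever risk function an estimator attains, a polynomial of known degree does nearly as well everywhere, and no prior is needed to construct it.

The results have limits. They describe the degree needed to match all estimators, and a particular estimator may need much less, as in Gallant's numerical example. The coefficients $c_\alpha$ can be computed before the data are seen, but no claim is made that this is cheap. Normality is used throughout. Variances ranging over all of $(0,\infty)$, as under an inverted gamma prior, are not covered, and the best constant in Section 6 is not determined. The bound (1) cannot be dropped, since $D(\lambda,\epsilon)\to\infty$ with $\lambda$.

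## Appendix: Theorems and Proofs

### A.1. The Polynomial Substitute

Write $\langle h,k\rangle_\mu=\int h(z)\overline{k(z)}\varphi(z-\mu)\,dz$, with norm $\|h\|_\mu$, and put
$$\Pi_jh=\sum_{|\alpha|=j}\langle h,H_\alpha\rangle_0H_\alpha .$$
The projections $\Pi_j$ commute with rotations. In one variable, with $\partial=d/dz$,
$$\partial H_j=\sqrt j\,H_{j-1},\qquad (z-\partial)H_j=\sqrt{j+1}\,H_{j+1}.$$
The first lemma is a standard type of estimate; compare Nagda and Wein (2026, Sec. 5.3).

**Lemma 1.** (i) If $P$ is a polynomial of degree at most $j$, $b$ is a real unit vector and $\zeta$ is complex, then
$$\|P(\cdot+\zeta b)\|_\mu\le e^{|\zeta|\sqrt j}\|P\|_\mu .$$
In particular $\|P\|_\mu\le e^{|\mu-\nu|\sqrt j}\|P\|_\nu$ for all $\mu,\nu\in R^n$.

(ii) If $\|h\|_\nu<\infty$, then $\Pi_jh$ is defined and
$$\|\Pi_jh\|_\mu\le\exp\{|\nu|^2/2+(|\mu|+|\nu|)\sqrt j\}\,\|h\|_\nu .$$

*Proof:* In (i), translate and rotate so that $\mu=0$ and $b$ is the first coordinate vector. On polynomials of degree at most $j$ the operator $\partial/\partial z_1$ has norm $\sqrt j$, and the shift is $\exp(\zeta\,\partial/\partial z_1)$.

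For (ii), note that $\varphi(z)^2/\varphi(z-\nu)=e^{|\nu|^2}\varphi(z+\nu)$. By the Cauchy–Schwarz inequality and (i), every $P$ of degree at most $j$ satisfies
$$\int|hP|\varphi\,dz\le e^{|\nu|^2/2}\|h\|_\nu\|P\|_{-\nu}\le e^{|\nu|^2/2+|\nu|\sqrt j}\|h\|_\nu\|P\|_0 .$$
Take $P=\Pi_jh$, for which $\langle h,P\rangle_0=\|P\|_0^2$, and apply (i) once more. □

Define an operator on polynomials by $A_v=\sum_jF_j(v)\Pi_j$.

**Lemma 2.** Let $s\ge0$ and $s|\mu|\le\pi/2$. For every real polynomial $P$ on $R^n$,
$$\langle A_{s^2}P,P\rangle_\mu\ge0, \tag{8}$$
$$\langle A_{s^2}P,P\rangle_\mu\ge e^{-s^2/2}\big[\|P\|_\mu^2+s^2\langle\mu\cdot\nabla P,P\rangle_\mu\big]. \tag{9}$$

*Proof:* First let $n=1$. Since $(z-\partial)^m\partial^mH_j=m!\binom jmH_j$,
$$A_{s^2}=\sum_m\frac{s^{2m}}{(m!)^2}(z-\partial)^m\partial^m .$$
Integration by parts shows that the adjoint of $z-\partial$ with respect to $\langle\cdot,\cdot\rangle_\mu$ is $\partial+\mu$. Hence
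$$\langle A_{s^2}P,P\rangle_\mu=\sum_m\frac{s^{2m}}{(m!)^2}\langle\partial^mP,(\partial+\mu)^mP\rangle_\mu .$$
Put $\zeta=se^{i\omega}$. Then
$$\sum_m\frac{\zeta^m}{m!}\partial^mP=P(z+\zeta),\qquad\sum_m\frac{\bar\zeta^m}{m!}(\partial+\mu)^mP=e^{\mu\bar\zeta}P(z+\bar\zeta).$$
Multiply the two series, integrate against $\varphi(z-\mu)$, average over $\omega$ and take real parts. The result is
$$\langle A_{s^2}P,P\rangle_\mu=\frac1{2\pi}\int_0^{2\pi}\mathrm{Re}(e^{\mu\zeta})\,\|P(\cdot+\zeta)\|_\mu^2\,d\omega. \tag{10}$$
Since $s|\mu|\le\pi/2$, one has $\mathrm{Re}(e^{\mu\zeta})\ge0$. This proves (8).

Next write $P=\sum_ja_jH_j(z-\mu)$ and set $Q=UP$, where the unitary map $U$ multiplies $H_j(z-\mu)$ by $e^{ij\omega}$. From $\partial U=e^{i\omega}U\partial$ it follows that $e^{s\partial}U=Ue^{\zeta\partial}$. Therefore
$$\begin{aligned}\|P(\cdot+\zeta)\|_\mu^2&=\|Q(\cdot+s)\|_\mu^2=e^{-s^2/2}\int|Q|^2e^{s(z-\mu)}\varphi(z-\mu)\,dz\\&\ge e^{-s^2/2}\int|Q|^2[1+s(z-\mu)]\varphi(z-\mu)\,dz\\&=e^{-s^2/2}\big[\|Q\|_\mu^2+2s\,\mathrm{Re}\langle\partial Q,Q\rangle_\mu\big]\\&=e^{-s^2/2}\big[\|P\|_\mu^2+(\zeta+\bar\zeta)\langle\partial P,P\rangle_\mu\big].\end{aligned}$$
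The averages over $\omega$ of $\mathrm{Re}(e^{\mu\zeta})$ and of $(\zeta+\bar\zeta)\mathrm{Re}(e^{\mu\zeta})$ are $1$ and $\mu s^2$. Substitution in (10) gives (9).

For general $n$, rotate so that $\mu$ lies on the first axis, and write $P=\sum_\beta P_\beta(z_1)H_\beta(z_2,\dots,z_n)$. Each quadratic form in (8) and (9) splits into a sum over $\beta$. If $|\beta|=k$, then $A_v$ multiplies the $j$th Hermite coefficient of $P_\beta$ by $F_{j+k}(v)$. Vandermonde's identity and the beta integral give
$$F_{j+k}(v)=\sum_{l,m}\binom kl\binom jm\frac{v^{l+m}}{(l+m)!}=F_j(v)+\sum_{l=1}^k\binom kl\int_0^vF_j(x)\frac{(v-x)^{l-1}}{(l-1)!}\,dx .$$
Thus the operator acting on $P_\beta$ is the univariate $A_{s^2}$ plus a nonnegative mixture of univariate operators $A_x$ with $0\le x\le s^2$. The mixture contributes a nonnegative amount by the univariate case of (8). Both inequalities follow on summing over $\beta$. □

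**Lemma 3.** If $0<s\le\pi/2$ and $x=2s\sqrt j\ge1$, then $F_j(s^2)\ge e^x/(9\sqrt x)$.

*Proof:* By Laguerre's equation, $\psi(v)=e^{v/2}F_j(v)=\sum_m a_mv^m$ satisfies $v\psi''+\psi'=(j+\frac12+\frac v4)\psi$. The coefficients are nonnegative and $a_0=1$. Hence $(m+1)^2a_{m+1}\ge ja_m$, so that $a_m\ge j^m/(m!)^2$. Using $\cos\omega\ge1-\omega^2/2$,
$$e^{s^2/2}F_j(s^2)\ge\sum_m\frac{(x/2)^{2m}}{(m!)^2}=\frac1\pi\int_0^\pi e^{x\cos\omega}d\omega\ge\frac{e^x}{\pi\sqrt x}\int_0^\pi e^{-\omega^2/2}d\omega\ge\frac{1.25\,e^x}{\pi\sqrt x}.$$
Finally $e^{s^2/2}\le e^{\pi^2/8}<3.5$. □

**Theorem 1.** Let $\lambda\ge1$ and $d\ge4\lambda$, and let $u,\eta,t,s,T$ be as in Section 3. Put $\tau=\exp(ts^2e^{-s^2/2})$. For every $n$, every $\mu$ with $|\mu|^2\le\lambda$, and every real function $h$,
$$\|Th\|_\mu^2\le e^{\lambda\eta}\|h\|_\mu^2,\qquad\|Th\|_\mu^2\le e^{\eta}\|h\|_{\mu/\tau}^2, \tag{11}$$
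whenever the respective right side is finite. Consequently (3) and (4) hold in the model of Section 2.

*Proof:* Let $h$ first be a polynomial. For $0\le r\le t$ put
$$h_r=\sum_{j\ge0}\exp\{-r[F_j(s^2)-1]\}\,\Pi_jh,$$
so that $dh_r/dr=h_r-A_{s^2}h_r$. By (8), $(d/dr)\|h_r\|_\mu^2\le2\|h_r\|_\mu^2$. Hence
$$\|h_t\|_\mu\le e^t\|h\|_\mu. \tag{12}$$
Now let the mean move as well. Put $c=s^2e^{-s^2/2}$ and $\mu_r=e^{c(r-t)}\mu$, so that $\mu_0=\mu/\tau$ and $s|\mu_r|\le\pi/2$. By (9),
$$\begin{aligned}\frac d{dr}\|h_r\|_{\mu_r}^2&=2\|h_r\|_{\mu_r}^2-2\langle A_{s^2}h_r,h_r\rangle_{\mu_r}+2c\langle\mu_r\cdot\nabla h_r,h_r\rangle_{\mu_r}\\&\le2(1-e^{-s^2/2})\|h_r\|_{\mu_r}^2\le s^2\|h_r\|_{\mu_r}^2 .\end{aligned}$$
Hence
$$\|h_t\|_\mu\le e^{s^2t/2}\|h\|_{\mu/\tau}. \tag{13}$$

It remains to bound $h_t-Th=\sum_{j>d}w_j\Pi_jh$. For $j>d$ put $u_j=\pi\sqrt{j/\lambda}=2s\sqrt j$, so that $u_j>u\ge2\pi$. Since $x^{-3/2}e^x$ increases for $x\ge3/2$, Lemma 3 gives $tF_j(s^2)\ge3\lambda u_j$. Also
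$$t\le0.2\lambda u_j,\qquad \lambda/2+2\sqrt{\lambda j}\le0.8\lambda u_j .$$
Lemma 1(ii) therefore gives $w_j\|\Pi_jh\|_\mu\le e^{-2\lambda u_j}\|h\|_\nu$ whenever $|\nu|^2\le\lambda$. Furthermore
$$\sum_{j>d}e^{-2\lambda u_j}\le\frac{2\lambda}{\pi^2}\int_u^\infty xe^{-2\lambda x}dx=\frac{u+1/(2\lambda)}{\pi^2}\,e^{-2\lambda u}\le e^{-u}.$$
Combining this with (12) and (13) gives
$$\|Th\|_\mu\le(e^t+e^{-u})\|h\|_\mu,\qquad\|Th\|_\mu\le(e^{s^2t/2}+e^{-u})\|h\|_{\mu/\tau}.$$
Since $2t+2e^{-u}\le\lambda\eta$ and $s^2t+2e^{-u}\le\eta$, this proves (11) for polynomials. Polynomials are dense in each norm $\|\cdot\|_\nu$, and $T$ is continuous from $\|\cdot\|_\nu$ to $\|\cdot\|_\mu$ by Lemma 1(ii). So (11) holds in general.

Because $w_0=1$, the map $T$ leaves constants unchanged. The first inequality of (11), applied to $h=\delta-g(\theta)$, is (3).

For (4), note that $\tau\le e^\eta$. Regard $\delta$ as a function of $z=(y-f_0)/\sigma$ and put
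$$\delta^\circ(z)=\int\delta\big(\tau z+(e^{2\eta}-\tau^2)^{1/2}x\big)\varphi(x)\,dx .$$
When $z\sim N(\mu/\tau,I)$ and $x\sim N(0,I)$ are independent, the argument of $\delta$ is $N(\mu,e^{2\eta}I)$. Jensen's inequality gives $\|\delta^\circ-g(\theta)\|_{\mu/\tau}^2\le\mathrm{MSE}(\delta;\theta,e^\eta\sigma)$. Take $P=T\delta^\circ$ and use the second inequality of (11). □

**Corollary 1.** Under the conditions of Theorem 1, (5) holds. Moreover, at every $\theta$ where $\delta$ has finite variance,
$$\mathrm{Var}(T\delta)\le e^{\lambda\eta}\,\mathrm{Var}(\delta),\qquad(\mathcal ET\delta-\mathcal E\delta)^2\le(e^{\lambda\eta}-1)\,\mathrm{Var}(\delta).$$

*Proof:* Average (3) with $\delta=\tilde g$ and use $\mathrm{AMSE}(\hat g_d)\le\mathrm{AMSE}(T\tilde g)$. The second part of (5) then follows from $\mathrm{AMSE}(\hat g_d)=\mathrm{AMSE}(\tilde g)+\mathcal E(\hat g_d-\tilde g)^2$.

Next put $b=\mathcal ET\delta-\mathcal E\delta$. Applying (11) to $\delta-\mathcal E\delta+x$ gives
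$$\mathrm{Var}(T\delta)+(b+x)^2\le e^{\lambda\eta}[\mathrm{Var}(\delta)+x^2]$$
for every real $x$. Take $x=0$ and $x=b/(e^{\lambda\eta}-1)$. □

### A.2. The Example

**Theorem 2.** In the two point model of Section 5 with $\lambda\ge1$, inequality (6) holds for every $d\ge0$ and every polynomial $P$ of degree at most $d$. If the assertion (4) holds in this model with a number $\eta'\ge0$ in place of $\eta$, then $\eta'\ge\eta_*/3$.

*Proof:* Put $R=\sqrt\lambda$. By affine changes of the data and of $g$, one may assume that the means are $\pm R$ times the first coordinate vector and that $g=\pm1$. Averaging $P$ over the remaining coordinates raises neither its degree nor its risk, so let $n=1$.

For complex $w$ and real $x$,
$$\tfrac12|w-1|^2e^{Rx}+\tfrac12|w+1|^2e^{-Rx}=|w-\tanh Rx|^2\cosh Rx+\mathrm{sech}\,Rx. \tag{14}$$
For integers $l\ge0$ define
$$X_l=\int|P(x+i\pi l/R)-\tanh Rx|^2\cosh(Rx)\,e^{-x^2/2}dx,\qquad B=\int\mathrm{sech}(Rx)\,e^{-x^2/2}dx\le\frac\pi R .$$
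By (14), $\mathrm{AMSE}(P)/\mathrm{AMSE}(\tilde g)=1+Y$, where $Y=X_0/B$. Apply Lemma 1(i) to $P-1$ at $\mu=R$ and to $P+1$ at $\mu=-R$. Together with (14) this gives
$$X_l\le X_l+B\le e^{2lu}(X_0+B). \tag{15}$$

Let $a>0$ and an integer $m\ge1$ be given; they are chosen below. Consider the entire function
$$K(z)=\frac{e^{-z^2/4}\,a^{\zeta}}{\Gamma(\zeta+2)},\qquad\zeta=-\frac12-\frac{iRz}\pi .$$
In the strip $0\le\mathrm{Im}\,z\le\pi m/R$, the poles of $\tanh Rz$ are $z_k=i\pi(k+\frac12)/R$ for $0\le k<m$, each with residue $1/R$. At $z_k$ one has $\zeta=k$, so $K(z_k)$ is real and at least $a^k/(k+1)!$.

Let $J_l$ be the integral of $[P(z)-\tanh Rz]K(z)$ along the line $\mathrm{Im}\,z=\pi l/R$. The factor $e^{-z^2/4}$ makes the integrals over distant vertical segments tend to zero. The residue theorem therefore gives
$$|J_0|+|J_m|\ge\frac{2\pi}R\,G,\qquad G=\sum_{k=0}^{m-1}\frac{a^k}{(k+1)!}. \tag{16}$$

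On the line $z=x+i\pi l/R$ one has $\tanh Rz=\tanh Rx$. Put $v=Rx/\pi$. The identity $|\Gamma(\frac12-iv)|^2=\pi/\cosh\pi v$ and the recurrence for $\Gamma$ give
$$|K(z)|\le\frac{e^{\pi^2l^2/(4\lambda)}a^{l-1/2}}{l!}\cdot\frac{e^{-x^2/4}(\cosh Rx)^{1/2}}{\sqrt\pi\,|\frac12-iv|}.$$
Since $\int|\frac12-iv|^{-2}dx=2\pi^2/R$, the Cauchy–Schwarz inequality yields
$$|J_l|\le\Big(\frac{2\pi X_l}{Ra}\Big)^{1/2}\frac{e^{\pi^2l^2/(4\lambda)}a^l}{l!}.$$
Insert this in (16), use (15), divide by $\sqrt B$ and recall that $RB\le\pi$. One obtains
$$\sqrt{2a}\,G\le\sqrt Y+q\sqrt{1+Y},\qquad q=\frac{e^{\pi^2m^2/(4\lambda)}(ae^u)^m}{m!}. \tag{17}$$

Now choose
$$r=\sqrt{u/\lambda},\qquad m=\lceil\lambda(1+r)\rceil,\qquad a=\lambda e^{-u-3r-16}.$$
Since $m!\ge(m/e)^m$ and $\lambda(1+r)\le m\le\lambda(2+r)$,
$$q\le\exp\{m[1+\pi^2(2+r)/4-3r-16]\}\le e^{-m(10+r/2)}\le e^{-10-10r-u/2}.$$
Thus $q\le1/7$ and $q\le\sqrt a/7$. As $G\ge1$, (17) gives $\frac87\sqrt Y\ge(\sqrt2-\frac17)\sqrt a\,G$, so that $Y\ge aG^2$.

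Because $a\le m/4$, the terms of the series for $e^a$ beyond the $m$th sum to at most $a^m/(3\,m!)$. Hence $aG\ge\frac34(e^a-1)$, and
$$Y\ge\frac9{16}\frac{(e^a-1)^2}a\ge\frac{e^a-1}2,\qquad 1+Y\ge\frac{1+e^a}2\ge e^{a/2}\ge e^{\lambda\eta_*}.$$
This is (6).

For the last assertion, the Bayes risk is $b(R)=e^{-R^2/2}\int\mathrm{sech}(Rx)\varphi(x)\,dx$. With standard deviation $e^{\eta'}\sigma$ it is $b(Re^{-\eta'})$, and a change of variable shows that $b(Re^{-\eta'})\le e^{(\lambda+1)\eta'}b(R)$. Apply (4) to the Bayes rule of the noisier model, average, and compare with (6). This gives $\lambda\eta_*\le(\lambda+2)\eta'\le3\lambda\eta'$. □

**Corollary 2.** Let $\lambda\ge1$, $0<\epsilon\le1$ and $\ell=\log(\lambda/\epsilon)$. If $\ell$ exceeds an absolute constant, then
$$\ell-3\sqrt\ell-17\le\pi\sqrt{D(\lambda,\epsilon)/\lambda}\le\ell+2\log\ell .$$
The same bounds hold for the least $d$ such that $\mathrm{AMSE}(\hat g_d)\le(1+\epsilon)\mathrm{AMSE}(\tilde g)$ for all models satisfying (1), all priors and all $g$.

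*Proof:* The values of $u$ at consecutive degrees differ by at most $\pi$, so some $d$ has $\ell+2\log\ell-\pi\le u\le\ell+2\log\ell$. For large $\ell$ this $d$ satisfies $d\ge4\lambda$ and
$$\lambda\eta\le70e^\pi\epsilon\,u^{3/2}\ell^{-2}\le\epsilon/2\le\log(1+\epsilon).$$
The upper bounds follow from (3) and (5).

Conversely, if degree $d$ has either property, apply it to the Bayes rule of the example. Then (6) gives $\lambda\eta_*\le\epsilon$, whence $u+3\sqrt u+17\ge\ell$. This implies $u\ge\ell-3\sqrt\ell-17$. □

### A.3. Unknown Variance

The proof uses the hypercontractive inequality (Janson 1997, Ch. 5): a polynomial $P$ of degree at most $d$ in a normal vector satisfies $\mathcal EP^4\le9^d(\mathcal EP^2)^2$.

**Theorem 3.** Let $\lambda\ge1$, $\kappa\ge1$, $0<\epsilon\le1$ and $\Lambda=\lambda+n+\log(1/\epsilon)$. There is a linear map $S$, depending only on $\lambda,\kappa,\epsilon,n$, with the following properties. It leaves constants unchanged, and its values are polynomials of degree at most $C(\kappa)\Lambda\log^2(\Lambda/\epsilon)$. If $z\sim N(\mu,V)$ with $|\mu|^2\le\lambda$ and $I\le V\le\kappa^2I$, and if $\mathcal Eh(z)^2<\infty$, then
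$$\mathcal E[Sh(z)]^2\le(1+\epsilon)\,\mathcal Eh(z)^2 .$$

The statement in Section 6 follows on taking $h=\delta-g(\theta,V)$.

*Proof:* Write $\|h\|^2=\mathcal Eh(z)^2$, and let $C$ denote constants that depend only on $\kappa$. It suffices to obtain $\|Sh\|\le(1+C\epsilon)\|h\|$, since $\epsilon$ may then be replaced by a fixed fraction of itself.

*Step 1: Preliminary bounds.* If $W$ is a normal $n$-vector with $|\mathcal EW|^2\le\lambda$ and covariance at most $\kappa^2I$, then
$$\mathcal E\exp\{|W|^2/(8\kappa^2)\}\le e^{\lambda/4}2^{n/2}\le e^\Lambda. \tag{18}$$
Put $L^2=8\kappa^2(\kappa^2+3)\Lambda$ and $\beta=e^{-(\kappa^2+2)\Lambda}$. Then $\Pr(|W|>L)\le\beta\le\epsilon/4$.

Represent $z$ as $N(\xi,I)$ given $\xi$, where $\xi\sim N(\mu,V-I)$. Then $\|h\|^2=\mathcal E\|h\|_\xi^2$. By Jensen's inequality, the density of $z$ is at least $\varphi(z)\exp(\mu\cdot z-\mathcal E|\xi|^2/2)$. The Cauchy–Schwarz inequality therefore gives
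$$(\Pi_0h)^2\le\exp\{(|\mu|^2+\mathcal E|\xi|^2)/2\}\,\|h\|^2\le e^{\kappa^2\Lambda}\|h\|^2. \tag{19}$$

Take the map $T$ of Theorem 1 with $64L^2$ in place of $\lambda$. Its degree $d$ can be chosen with $256L^2\le d\le C\Lambda\log^2(\Lambda/\epsilon)$ so that
$$\|Th\|_\nu^2\le(1+\epsilon)\|h\|_\nu^2\qquad(|\nu|\le8L). \tag{20}$$
Since $\Pr(|\xi|\le L)>\frac12$, Markov's inequality provides a point $\nu$ with $|\nu|\le L$ and $\|h\|_\nu^2\le2\|h\|^2$. Fix this point. Then $Th$ is defined and $\|Th\|_\nu\le2\|h\|$. Hypercontractivity conditional on $\xi$, followed by Lemma 1(i), gives
$$\mathcal E(Th)^4\le16\cdot9^d\,\|h\|^4\,\mathcal Ee^{4\sqrt d(|\xi|+L)}\le e^{Cd}\|h\|^4. \tag{21}$$
The last step uses $4\sqrt d\,|\xi|\le|\xi|^2/(8\kappa^2)+32\kappa^2d$ and (18).

*Step 2: A polynomial cutoff.* Let $k$ be the least odd integer not below $25600\kappa^2$. Let $N=C_1d$, where the integer $C_1\ge4$ depends only on $\kappa$ and is chosen in Step 3. Put
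$$M=k\sqrt N/10,\qquad r=|z|,\qquad v=kr/M=10r/\sqrt N .$$
With $\mathcal T_k$ the Chebyshev polynomial of degree $k$, define $p=[\mathcal T_k(r/M)/v]^2$. This is a polynomial in $z$ of degree less than $2k$. For $r\le M$,
$$0\le p\le1,\qquad\min(v^2,4)/10\le1-p\le v^2. \tag{22}$$

To verify (22), write $r=M\sin\omega$ with $0\le\omega\le\pi/2$. Then
$$p=\Big(\frac{\sin k\omega}{k\sin\omega}\Big)^2=\prod_{l=1}^{(k-1)/2}\Big(1-\frac{v^2}{k^2\sin^2(l\pi/k)}\Big)^2 .$$
The first expression gives $p\le v^{-2}$ and $p\ge1-(k\omega)^2/3\ge1-v^2$. When $v\le2$, every bracket in the product lies in $[0,1]$, and the first is at most $1-v^2/\pi^2$. These facts give (22).

Put $m=\lceil150L^2\rceil$ and define
$$\chi=\sum_{l=0}^m\binom Nl(1-p)^lp^{N-l},\qquad Sh=\chi\,Th+(1-\chi)\,\Pi_0h .$$
The map $S$ is linear, fixes constants, and has degree at most $d+2kN\le Cd$.

For $r\le M$, $\chi$ is the probability that a binomial variable $X$ with parameters $N$ and $1-p$ is at most $m$. Thus $0\le\chi\le1$ there. Markov's inequality applied to $2^{X}$ and $2^{-X}$ gives $1-\chi\le2^{-m}e^{N(1-p)}$ and $\chi\le2^me^{-N(1-p)/2}$. Since $e^{101L^2}\le2^m\le e^{105L^2}$, (22) yields
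$$1-\chi\le e^{-L^2}\quad(r\le L),\qquad\chi\le e^{-2r^2}\quad(6L\le r\le\sqrt N/5). \tag{23}$$

For $r>M$ one has $p\le(2r/M)^{2k}$. Both $|\chi|$ and $|1-\chi|$ are then at most $(1+2p)^N\le(4r/M)^{2kN}$. As $4x\le e^{2x^2}$ for $x\ge1$, both $\chi^4$ and $(1-\chi)^2$ are at most $\exp(1600r^2/k)\le\exp\{r^2/(16\kappa^2)\}$. By (18),
$$\max\big\{\mathcal E[\chi^4;\,r>M],\ \mathcal E[(1-\chi)^2;\,r>M]\big\}\le e^{\Lambda-M^2/(16\kappa^2)}\le e^{-N}. \tag{24}$$

*Step 3: The risk.* Split $\mathcal E(\chi Th)^2$ according to three ranges of $r$.

Suppose $r\le6L$. Given $z$, the vector $\xi$ is normal with covariance $I-V^{-1}\le I$ and mean $(I-V^{-1})z+V^{-1}\mu$, whose length is at most $7L$. Hence $\Pr(|\xi|\le8L\mid z)\ge1-\beta$. By (20),
$$(1-\beta)\,\mathcal E[(\chi Th)^2;\,r\le6L]\le\mathcal E[(Th)^2;\,|\xi|\le8L]\le(1+\epsilon)\|h\|^2 .$$

Suppose $6L<r\le\sqrt N/5$. The density of $z$ is at most $(2\pi)^{-n/2}$, which in this range is at most $e^{r^2}\varphi(z-\nu)$. By (23), the range contributes at most $e^{-108L^2}\|Th\|_\nu^2\le\epsilon\|h\|^2$.

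Suppose $r>\sqrt N/5$. By (18) and (24),
$$\mathcal E[\chi^4;\,r>\sqrt N/5]\le e^{\Lambda-N/(200\kappa^2)}+e^{-N}.$$
Combine this with (21) by the Cauchy–Schwarz inequality. Since $d\ge\Lambda\ge\log(1/\epsilon)$, a large enough $C_1$ makes the contribution at most $\epsilon\|h\|^2$.

Thus $\|\chi Th\|^2\le(1+C\epsilon)\|h\|^2$. Finally, (23) and (24) give $\mathcal E(1-\chi)^2\le e^{-2L^2}+\beta+e^{-N}\le3\beta$. By (19),
$$\|(1-\chi)\Pi_0h\|^2\le3e^{-2\Lambda}\|h\|^2\le3\epsilon^2\|h\|^2 .$$
The triangle inequality completes the proof. □
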